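# How Much Can a Checked Network Corrupt? An ε²s Law for Converged Deep CS-MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converged deep framework of Liu et al. for Compressed Sensing Magnetic Resonance Imaging (CS-MRI) accepts the output of a network only if it passes an optimality check with relative tolerance ε. The iteration then converges for every network. We ask how many true coefficients a network can destroy while respecting the check. For periodic Cartesian sampling and a class of s-sparse images that the iteration recovers without a network, the answer is of exact order ε²s, and the network can choose the locations. A tolerance of order $s^{-1/2}$ is therefore necessary and sufficient for reliability on this class. Applying the same check patch by patch makes a tolerance independent of the image size sufficient. For general masks we give conditions under which accepted steps permanently erase prescribed coefficients. Under random Fourier sampling, every positive tolerance allows a constant fraction of the support to be erased.

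**Index Terms.** Compressed sensing, MRI reconstruction, safeguarded optimization, hallucination, nonconvex regularization.

## I. Introduction

Accelerated MRI reconstructs an image from a fraction of its Fourier coefficients. A prior has to supply the missing information. Sparsity priors are well understood but lead to slow solvers, whereas learned priors are fast but may remove real structures or add false ones.

Liu et al. [1], [2] combine the two. At each iteration a network proposes an update for an $\ell_p$-regularized energy, and a first-order optimality check accepts or discards it. They show convergence to a critical point without assumptions on the network, and they present this as the reason to trust the reconstruction.

However, the energy has many critical points, and convergence does not say which one is selected. Suppose that the iteration finds the true image when the network is switched off. How much of that image can be lost when the network is switched on?

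The check compares two norms taken over the whole image. Correct progress in one region therefore pays for errors in another. We quantify this effect, and our contributions are as follows.

- For periodic Cartesian masks we prove matching upper and lower bounds of order $\varepsilon^2s$ on the number of corrupted coefficients (Theorem 1).
- We show that a patchwise check guarantees recovery of the same images for every network, at a tolerance independent of the dimension (Corollary 1).
- We prove an erasure theorem for general masks (Theorem 2). Its hypotheses hold under random Fourier sampling, in a regime where $\ell_1$ minimization is exact (Corollary 2).

## II. Related Work

This section reviews safeguards, hallucinations and nonconvex descent.

### A. Safeguarded learned iterations

Relative error tests for proximal steps were developed by Solodov and Svaiter [4], and the nonconvex convergence theory that we use is due to Attouch, Bolte and Svaiter [5]. The check of [1], [2] is a form of the error control in [3]. Other safeguards enforce energy dissipation [6] or fall back on a convex solver [7]. These works establish descent or convergence. To our knowledge, none quantifies how far a network can change the support of the limit.

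### B. Hallucinations in reconstruction

False details can be triggered by perturbing the measurements [8], [9], and they can be analyzed through the null space of the forward operator [10]. The general theory in [11], [12] traces them to plausible images with nearly identical measurements. In our setting the data are exact and a classical method recovers the image. The false details arise from the freedom that the safeguard leaves.

### C. Nonconvex and inexact descent

Basic solutions are local minimizers of constrained $\ell_p$ minimization [13], and thresholding iterations eventually fix their support [14]. Proposition 2 below is in the same spirit, but it applies from a specified time. Yin et al. [15] show that adversarial *absolute* gradient errors can stall descent near a saddle point. Our errors are *relative*, and the question is which basin the iteration enters. Measuring the cost of leaving a basin by summed squared perturbations is an idea from Freidlin–Wentzell theory [16].

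## III. Method

We describe the model, the iteration and the sampling pattern, and then state the main result.

### A. Problem formulation

Let $B=PFA$, where $A$ is an orthonormal basis, $F$ is the unitary Fourier transform and $P$ keeps some but not all frequencies. The true code $\bar\alpha\in\mathbb C^N$ has $s$ nonzero entries, and $y=B\bar\alpha$. Put
$$Q=B^*B,\qquad \Pi=I-Q,\qquad \alpha^0=Q\bar\alpha,\qquad r(\alpha)=Q\alpha-\alpha^0 .$$
Thus $Q$ and $\Pi$ are orthogonal projections, and $\alpha^0$ is the zero-filled code. We read the $\ell_p$ penalty of [1] in its usual separable form:
$$\Phi=f+\lambda G,\qquad f(\alpha)=\tfrac12\|B\alpha-y\|^2=\tfrac12\|r(\alpha)\|^2,\qquad G(\alpha)=\sum_i|\alpha_i|^p .$$
We use the real inner product on $\mathbb C^N$. Then $\nabla f=r$ and $\nabla G(\alpha)_i=p|\alpha_i|^{p-2}\alpha_i$. We set $\nabla G(\alpha)_i=0$ when $\alpha_i=0$.

### B. The checked iteration

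The iteration starts at $\alpha^0$. At stage $k$ the fidelity and data-driven modules produce a *proposal* $v$. As in the convergence theorem of [1], nothing is assumed about $v$, so a *network* means any rule for choosing proposals. The checking module computes the *candidate*
$$\beta\in\operatorname{prox}_{\eta_1\lambda G}\big(v-\eta_1(r(v)+\rho(v-\alpha^k))\big)\tag{1}$$
and tests whether
$$\|e\|\le\varepsilon\|\beta-\alpha^k\|.\tag{2}$$
The algorithm of [1] uses $e=v-\beta$, which we call check (I). Its convergence proof uses $e=v-\alpha^k$, which we call check (II). All our results hold for both.

If (2) holds then $w=\beta$, and otherwise $w=\alpha^k$. The prior module returns
$$\alpha^{k+1}\in\operatorname{prox}_{\eta_2\lambda G}\big(w-\eta_2r(w)\big).\tag{3}$$

A *move* $x\to x^+$, with $d=x^+-x$, is either an accepted step $\alpha^k\to\beta$ or a prior step $w\to\alpha^{k+1}$. Each move has the following data.

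| Move | $e$ | $\tau$ | $\theta$ | $\kappa$ |
|---|---|---|---|---|
| check (I) | $v-\beta$ | $1/\rho$ | 0 | $\rho-1/(2\eta_1)$ |
| check (II) | $v-\alpha^k$ | $\eta_1$ | 1 | $(1/\eta_1-1)/2$ |
| prior | 0 | $\eta_2$ | 1 | $(1/\eta_2-1)/2$ |

Write $\tau_1,\theta_1,\kappa_1$ for the values of the check in use, and let $M=(1/\eta_1-\rho)I-Q$. We assume throughout that:

a) $0<p<1$, $\rho>0$, $\eta_1>0$ and $0<\eta_2<1$;

b) $1/\eta_1-\rho\notin\{0,1\}$, so that $M$ is invertible;

c) $0<\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon\|M\|<\kappa_1$.

For check (II), c) includes every tolerance allowed by [1, Proposition 1]. For example, $\rho=5$, $\eta_1=1/8$ and $\bar\varepsilon=0.3$ suit both checks. All constants may depend on $p,\rho,\eta_1,\eta_2,\bar\varepsilon$.

### C. Periodic sampling

A periodic Cartesian mask folds the coefficients into *groups* of a fixed size $R$, as in SENSE [17]. The matrix $Q$ is then block diagonal, with the same $R\times R$ projection $q$ on every group. We assume that
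$$q_{ii}=\delta\in(0,1),\qquad 0<|q_{ij}|\le\mu\delta\quad(i\ne j),\qquad \mu^p\Big(\frac{1-\delta}{\delta}\Big)^{1-p}<1.\tag{4}$$
For example, keeping the $k$-space lines congruent to $0,1,3$ modulo $8$ satisfies (4) for all $p\ge1/2$, in pixel or wavelet bases. This is verified in the Supplemental Materials.

We consider codes in which each group is either *empty* or *occupied*. An occupied group equals $a\mathbf 1_j$, where $\mathbf 1_j$ is a coordinate vector and $1\le|a|\le\Lambda$. Both $a$ and $j$ may vary between groups.

An *alias* of $a\mathbf 1_j$ is a vector $z\in\mathbb C^R$ with $qz=aq\mathbf 1_j$ and $z_j=0$, whose support indexes linearly independent columns of $q$. It explains the same data using only false coefficients. Aliases exist because the kernel vector $(I-q)\mathbf 1_j$ has nonzero $j$th entry.

### D. Theoretical investigations

Call a vector $\xi$ *attached* to $x$ if $\xi_i=\lambda\nabla G(x)_i$ whenever $x_i\neq0$, and $\|\xi\|_\infty\le C_0\lambda^{1/(2-p)}$. The constants $c_0,C_0>0$ depend only on the parameters of the iteration. The first proposition restates the known convergence mechanism in the form we need. All proofs are in the Supplemental Materials.

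**Proposition 1.** *For every mask and every move, some $\xi$ attached to $x^+$ satisfies*
$$d/\tau+r(x^+)-\theta Qd+\xi=Me,\tag{5}$$
$$\Phi(x^+)\le\Phi(x)-\kappa\|d\|^2+\langle Me,d\rangle .\tag{6}$$
*Consequently,*
$$\Phi(x^+)\le\Phi(x)-c_0\|d\|^2,\qquad\|r(x^+)+\xi\|\le C_0\|d\|.\tag{7}$$
*The iterates converge to a critical point $\alpha^*$, and $-r(\alpha^*)$ is attached to $\alpha^*$.*

Any sequence whose steps satisfy (7), with $\xi$ attached to $x^+$, is called a *descent sequence*. For an index set $Z$, put $\Psi_Z(x)=f(x)/\lambda+G(x_Z)$.

**Proposition 2.** *Fix any projection $Q$ and $D,\gamma>0$. Suppose that the distance from $\alpha^0$ to the span of any set of columns of $Q$ is either zero or at least $\gamma$. There are $\sigma,\lambda_0>0$, depending only on $Q,D,\gamma$, with the following property for $\lambda\le\lambda_0$. If a descent sequence starts at $x$ with $\Phi(x)\le\lambda D$ and $\Psi_Z(x)\le\sigma$, then it vanishes on $Z$ from some index on.*

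In the setting of Section III-C, call a group *recovered* if, on that group, $\alpha^*$ has the same support as $\bar\alpha$ and lies within $C_1\lambda$ of it.

**Proposition 3.** *There are $c_1,C_1,\lambda_0>0$, depending only on $q$ and $\Lambda$, such that the following holds for $\lambda\le\lambda_0$ and every network. Each empty group is recovered. An occupied group $g$ is recovered whenever $\sum_{\rm moves}\|e_g\|^2\le c_1\lambda$.*

**Remark 1.** Corrupting one group therefore costs squared error of order $\lambda$, while the check grants a total budget of order $\varepsilon^2\lambda s$. The theorem shows that a fixed proportion of this budget can be spent wherever the network chooses.

**Theorem 1.** *In the setting of Section III-C there are $c_2,C_2,\lambda_0>0$, independent of $N$, $s$ and $\varepsilon$, such that the following statements hold for $\lambda\le\lambda_0$ and every admissible code $\bar\alpha$.*

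1. *If all proposals are rejected, every group is recovered.*
2. *For every network, at most $C_2\varepsilon^2s$ groups fail to be recovered.*
3. *Choose any set of at most $c_2\varepsilon^2s$ occupied groups, and any alias for each. There is a network whose limit, on each chosen group, has the support of the chosen alias and lies within $C_2\lambda$ of it. All other groups are recovered.*

**Remark 2.** Every network recovers the image if $\varepsilon<(C_2s)^{-1/2}$. If $\varepsilon\ge(c_2s)^{-1/2}$, any one true coefficient can be replaced by false ones while the rest of the image is reconstructed correctly. The energy decreases at every iteration in both cases.

**Remark 3.** The network in part 3 acts for $O(1/\lambda)$ stages. This is the time scale of the reconstruction itself, because (7) gives $\|\alpha^K-\alpha^0\|^2\le 2K\lambda G(\alpha^0)/c_0$ for every network.

## IV. Extensions to Practical Scenarios

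We first repair the check and then remove the periodicity assumption.

### A. Extension 1: A patchwise check

Partition the groups into patches, and accept a candidate on a patch only if (2) holds with both norms restricted to that patch. This needs no additional transforms or network evaluations.

**Corollary 1.** *In the setting of Theorem 1, suppose that each patch has at most $J$ occupied groups and that $C_2\varepsilon^2J<1$. Then the patchwise iteration converges and recovers every group, for every network and every image size.*

The entrywise test, which requires $|e_i|\le\varepsilon|\beta_i-\alpha^k_i|$ for all $i$, implies the patchwise test with $J=1$. It is therefore safe for $\varepsilon<C_2^{-1/2}$, and it requires no knowledge of the groups.

### B. Extension 2: General masks

Now let $Q$ be arbitrary. For an index set $T$ with $\Pi_{TT}$ invertible, let $E$ denote extension by zero from $T$, and put
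$$L=\Pi E\,\Pi_{TT}^{-1},\qquad\tilde\alpha=\alpha^0-L\alpha^0_T .$$
Then $Lu\in\ker B$ and $(Lu)_T=u$. The vector $\tilde\alpha$ is the least-norm code that fits the data and vanishes on $T$. Multiplying $\bar\alpha$ by $t>0$ and $\lambda$ by $t^{2-p}$ rescales a run, so we normalize $\|\bar\alpha\|^2=N$.

**Theorem 2.** *Let $1/2<p<1$, $\Lambda\ge1$ and $0<\varepsilon\le\bar\varepsilon$. There is $c_*>0$, independent of $N$ and $Q$, with the following property. Let $\bar\alpha$ have support $S$ with $|S|\le c_*N$, and let $\emptyset\ne T\subset S$ satisfy*

*(H1) $\Pi_{TT}\succeq I/\Lambda$;*

*(H2) $\sum_i|\alpha_i^0|^{-1}+\sum_{i\notin T}|\tilde\alpha_i|^{-1}\le\Lambda N$;*

*(H3) $\|\alpha^0_T\|^2+\|(\Pi\nabla G(\alpha^0))_T\|^2\le c_*N$.*

*Then, for all sufficiently small $\lambda$, there is a finite sequence of proposals, all accepted, after which $\alpha^*_T=0$ regardless of the later proposals.*

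Condition (H1) says that the data leave the coefficients in $T$ undetermined. Condition (H2) says that the aliasing is spread over the image. Condition (H3) says that $T$ carries a small share of the initial code and of the initial descent direction.

**Corollary 2.** *Let $A=I$ and $1/2<p<1$, and keep each frequency independently with a fixed probability $\delta\in(0,1)$. Let $\bar\alpha$ have i.i.d. centered circular complex Gaussian entries on a fixed set $S$ of size $s$, where $s/\log N\to\infty$ and $s\log N/N\to0$. For every $\varepsilon\in(0,\bar\varepsilon]$ there is $c>0$ such that, for large $N$, the conclusion of Theorem 2 holds with probability at least $0.99$ for a uniformly random $T\subset S$ of size $\lfloor cs\rfloor$.*

**Remark 4.** In this regime $\ell_1$ minimization recovers $\bar\alpha$ exactly with probability tending to one [18]. Theorem 2 is less precise than Theorem 1. Its threshold on $\lambda$ depends on the instance, and for general masks we prove neither a matching upper bound nor recovery by the network-free $\ell_p$ iteration.

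## V. Conclusion

The optimality check guarantees convergence, but it still lets a network decide the fate of a fixed fraction of the true coefficients. Under periodic sampling this fraction has exact order $\varepsilon^2$, and localizing the check reduces it to zero. Permanent erasure of a fixed fraction also occurs under random sampling.

These are worst-case results for exact data and small $\lambda$, and they make no claim about a particular trained denoiser. They use the step size range of the theory in [1], which does not include the value $2/1.1$ used in its experiments. The sharp law for general masks remains open.

## Supplemental Materials

### Proofs

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $u\in\mathbb C$ minimize $t|u|^p+\frac12|u-z|^2$. Then $|u-z|\le(2t)^{1/(2-p)}$, and $z=u+tp|u|^{p-2}u$ if $u\ne0$. Conversely, fix $m>0$. For small $t$, every $u$ with $u=0$ or $|u|\ge m$ is the unique minimizer for $z=u+t\nabla G(u)$.*

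*Proof.* Comparison with $z$ gives $\frac12|u-z|^2\le t(|z|^p-|u|^p)\le t|u-z|^p$. The formula for $z$ is stationarity.

The converse is clear for $u=0$. If $|u|\ge m$, then $|z|\ge m$, and for small $t$ both $u$ and all minimizers lie within $m/2$ of $z$. For small $t$ the objective is strictly convex on that disc, and $u$ is stationary. ∎

**Proof of Proposition 1.** Let $z$ be the input of the proximal map, let $\eta$ be its step size, and put $\xi=(z-x^+)/\eta$. Then $\xi\in\partial(\lambda G)(x^+)$, and $\xi$ is attached to $x^+$ by Lemma 1. Substituting the input from (1) or (3) gives (5).

Comparing $x^+$ with $x$ in the proximal problem, and expanding $f$, gives
$$\lambda G(x^+)\le\lambda G(x)+\langle\xi,d\rangle+\frac{\|d\|^2}{2\eta},\qquad f(x^+)=f(x)+\langle r(x^+),d\rangle-\tfrac12\|Qd\|^2 .$$
Adding these and using (5), we obtain
$$\Phi(x^+)-\Phi(x)\le\langle Me,d\rangle-\Big(\frac1\tau-\frac1{2\eta}\Big)\|d\|^2+\big(\theta-\tfrac12\big)\|Qd\|^2 .$$
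This implies (6). Then (7) follows from (2), (5) and assumption c).

By [5, Theorem 2.9], a bounded sequence satisfying (7), with $r(x^+)+\xi\in\partial\Phi(x^+)$, converges to a critical point if $\Phi$ is a continuous Kurdyka–Łojasiewicz function. Our $\Phi$ is continuous and coercive. It has the Kurdyka–Łojasiewicz property because it is definable in the o-minimal structure $\mathbb R_{\exp}$ [19]. Finally, $\xi\to-r(\alpha^*)$ by (7), and attachment passes to the limit. ∎

**Lemma 2.** *The network can force a rejection at any stage. Moreover, fix $m>0$ and let $\lambda$ be small in terms of $m$. Every $\beta$ whose nonzero entries have modulus at least $m$ is the unique candidate of a proposal with*
$$Me=d/\tau_1+(1-\theta_1)Qd+r(\alpha^k)+\lambda\nabla G(\beta),\qquad d=\beta-\alpha^k.\tag{8}$$

*Proof.* For an accepted proposal, (5) gives $(1/\tau_1-\varepsilon\|M\|)\|d\|\le\|r(\alpha^k)\|+\|\xi\|$. Since $\varepsilon\|M\|<\kappa_1<1/\tau_1$, the accepted proposals form a bounded set.

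For the second claim, define $e$ by (8), and take $v=\beta+e$ for check (I) or $v=\alpha^k+e$ for check (II). The input in (1) is then $\beta+\eta_1\lambda\nabla G(\beta)$, and Lemma 1 applies. ∎

**Proof of Proposition 2.** We construct a threshold $\sigma_j$ for sets of size $j$ by downward induction, starting with $\sigma_{N+1}=1$. Let $|Z|=j$ and $m=(\sigma_{j+1}/2)^{1/p}$. We will choose $\sigma_j\le\sigma_{j+1}/2$. Constants may depend on $m$ but not on $\sigma_j$ or $\lambda$.

Suppose that the current point has $\Psi_Z(x)\le\sigma_j$. If $|x_i|\le m$ for some $i\notin Z$, then $\Psi_{Z\cup\{i\}}(x)\le\sigma_{j+1}$ and the induction hypothesis finishes the proof.

Otherwise, since $\|d\|^2\le\lambda D/c_0$, the entries outside $Z$ have modulus at least $m/2$ on the segment $[x,x^+]$ for small $\lambda$. Hence
$$\Psi_Z(x^+)\le\Psi_Z(x)-c_0\|d\|^2/\lambda+C'\|d\|$$
for some $C'>0$. If $\|d\|>C'\lambda/c_0$, then $\Psi_Z(x^+)\le\sigma_j$.

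Call the step *short* if $\|d\|\le C'\lambda/c_0$. For a short step and small $\lambda$, we have $\Psi_Z(x^+)\le2\sigma_j$ and $\|r+\xi\|\le C\lambda$, where $r=r(x^+)$. Let $U$ be the span of the columns of $Q$ indexed outside $Z$. Then
$$\operatorname{dist}(\alpha^0,U)\le\|r\|+\|x_Z^+\|\le2\sqrt{\lambda\sigma_j}+(2\sigma_j)^{1/p}<\gamma$$
for small $\sigma_j$, so $\alpha^0\in U$.

Outside $Z$ we have $|\xi_i|\le C\lambda$, and hence $|r_i|\le C\lambda$. Because $Qr=r$, the component $r_U$ of $r$ in $U$ has norm at most $C\lambda$. The vectors $r$ and $Qx_Z^+$ have the same component in $U^\perp$, so
$$\langle r,x_Z^+\rangle=\langle r,Qx_Z^+\rangle\ge-C\lambda\|x^+_Z\|.$$
Pairing $r+\xi$ with $x_Z^+$ now gives
$$pG(x_Z^+)\le C\|x_Z^+\|\le CG(x_Z^+)^{1/p}.$$
Since $G(x_Z^+)\le2\sigma_j$ and $p<1$, a small enough $\sigma_j$ forces $x_Z^+=0$. Then $r=r_U$, and $\Psi_Z(x^+)\le C\lambda\le\sigma_j$ for small $\lambda$.

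Thus either the induction hypothesis applies at some time, or $\Psi_Z\le\sigma_j$ forever. In the second case $d\to0$, so all late steps are short and end with $x_Z^+=0$. Take $\sigma=\sigma_0$. ∎

**Proof of Proposition 3.** The proximal map is separable and $Q,M$ are block diagonal, so (5) and (6) hold on each group separately. We work in one group.

If the group is empty, pairing the attached vector $-q\alpha^*$ with $\alpha^*$ gives $\|q\alpha^*\|^2+\lambda pG(\alpha^*)=0$. Hence $\alpha^*=0$.

For an occupied group write $x=a\mathbf 1_j+h$. Then $r(x)=qh$, and initially $\|h\|=\sqrt{1-\delta}\,|a|$.

*Step 1: an inward drift.* By (4), we can choose $\varrho>\sqrt{1-\delta}$ so that $b=\varrho\sqrt{1-\delta}$ satisfies $b<1$ and $(b/(1-b))^{1-p}<\mu^{-p}$. When $a+h_j\neq0$, every $\xi$ attached to $x$ satisfies $\langle\xi,h\rangle\ge\lambda pW(h)$, where
$$W(h)=\sum_{i\ne j}|h_i|^p-|a+h_j|^{p-1}|h_j| .$$
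Let $qh=0$ and $0<\|h\|\le\varrho|a|$. Then $|h_j|\le\|(I-q)\mathbf 1_j\|\|h\|\le b|a|$. Row $j$ of $qh=0$ gives $|h_j|\le\mu\sum_{i\neq j}|h_i|$. Therefore
$$W(h)\ge\Big(\mu^{-p}-\big(\tfrac b{1-b}\big)^{1-p}\Big)|h_j|^p .$$
This proves $W(h)>0$ if $h_j\ne0$, and positivity is immediate if $h_j=0$.

Fix $t>0$. By compactness there is $\omega>0$ such that $a+h_j\ne0$ and $W(h)\ge c$ whenever $t\le\|h\|\le\varrho|a|$ and $\|qh\|\le\omega$. If instead $\|qh\|>\omega$, we use $\|\xi\|\le C\lambda^{1/(2-p)}$. In both cases, for $\lambda$ small in terms of $t$,
$$\tfrac12\|qh\|^2+\langle\xi,h\rangle\ge c_t\lambda\qquad\text{whenever } t\le\|h\|\le\varrho|a|,\tag{9}$$
with $c_t>0$.

*Step 2: the group stays in the ball.* Take $c_1\le1$. Summing (6) and using Young's inequality gives $\sum\|d\|^2\le C(\lambda+\sum\|e\|^2)\le C\lambda$. Also $\|h^+\|^2-\|h\|^2=2\langle d,h^+\rangle-\|d\|^2$. Insert (5), and use $2\langle d,qh^+\rangle\le\|d\|^2+\|qh^+\|^2$ and $\tau\theta\le1$, to get
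$$\|h^+\|^2-\|h\|^2\le2\tau\Big(\langle Me,h^+\rangle-\tfrac12\|qh^+\|^2-\langle\xi,h^+\rangle\Big).$$
If $\sqrt{1-\delta}\le\|h^+\|\le\varrho|a|$, then (9) bounds the right side by $C\|e\|-c\lambda\le C''\|e\|^2/\lambda$.

We claim that after every move
$$\|h\|^2\le(1-\delta)|a|^2+\frac{C''}\lambda\sum_{\text{moves so far}}\|e\|^2 .$$
For small $c_1$ the right side is at most $\varrho_1^2|a|^2$, with a fixed $\varrho_1<\varrho$. Since $\|d\|\le C\sqrt\lambda$, the next point has $\|h^+\|\le\varrho|a|$. If $\|h^+\|<\sqrt{1-\delta}$, the claim holds trivially at that point. Otherwise it follows from the preceding bound. This proves the claim by induction.

*Step 3: the limit.* At the limit, $\|h\|\le\varrho|a|$ and $\xi=-qh$ is attached. The left side of (9) is then nonpositive. So $\|h\|<t$ for any prescribed $t\le1/2$, once $\lambda$ is small. With $Z=\{i:i\ne j\}$,
$$\|qh\|^2+\lambda pG(h_Z)=-\langle\xi_j,h_j\rangle\le C\lambda t .$$
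Thus $\Psi_Z(\alpha^*)\le Ct$ and $\Phi(\alpha^*)\le C\lambda$.

The constant sequence $\alpha^*$ is a descent sequence. The constant $\gamma$ in Proposition 2 can be chosen uniformly, because $\alpha^0=aq\mathbf 1_j$ and $|a|\ge1$. For small $t$, that proposition gives $h_Z=0$. Finally, $\delta h_j=-\xi_j=O(\lambda)$. ∎

**Proof of Theorem 1.** Part 1 is Proposition 3 with $e=0$.

For part 2, note that $\Phi(\alpha^0)=\lambda G(\alpha^0)\le C\lambda s$. By (2) and (7),
$$\sum_g\sum_{\rm moves}\|e_g\|^2\le\varepsilon^2\sum_{\rm moves}\|d\|^2\le C\varepsilon^2\lambda s .$$
Each group that is not recovered contributes more than $c_1\lambda$, which proves the bound.

For part 3, let $n$ groups be chosen, and let $K=\lfloor t_0/\lambda\rfloor$ with $t_0$ fixed below. We prescribe the first $K$ candidates using Lemma 2 and then check that they are accepted. On empty groups we take $\beta=0$, so $e=0$.

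*Occupied groups that were not chosen.* Here we arrange $e=0$. The starting point $aq\mathbf 1_j$ has no zero entries. Also $(I-q)\nabla G(aq\mathbf 1_j)\ne0$, since its inner product with $h=-a(I-q)\mathbf 1_j$ is at least $pW(h)>0$. Hence, on a ball of some fixed radius $2\omega$ around the starting point, all entries and $\|(I-q)\nabla G\|$ are bounded away from zero.

As long as $e=0$, (6) gives $\sum\|d\|^2\le C\lambda$ and $\|r\|\le C\sqrt\lambda$ on the group. The displacement after at most $2K$ moves is therefore at most $C\sqrt{t_0}$. Fix $t_0$ so that this is at most $\omega$. For small $\lambda$, the map
$$d\mapsto-\big(I/\tau_1+(1-\theta_1)q\big)^{-1}\big(r(\alpha^k)+\lambda\nabla G(\alpha^k+d)\big)$$
is a contraction of the ball $\|d\|\le\omega$. Its fixed point gives $e=0$ in (8), and
$$\|d\|\ge\|(I-q)d\|=\tau_1\lambda\|(I-q)\nabla G(\beta)\|\ge c\lambda.\tag{10}$$

*Chosen groups.* Write the alias as $az$, where $z$ is one of the finitely many aliases of $\mathbf 1_j$, and let $Z$ be its zero set. Let $D=2+\Lambda^p\max G(z)$, with the maximum over all $j$ and $z$, and take $\sigma$ from Proposition 2.

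In the affine space $\{x:qx=q\mathbf 1_j\}$, the points with a zero entry form a finite union of proper complex affine subspaces. Their complement is open, dense and connected. So there is a Lipschitz path $\Gamma:[0,1]\to\mathbb C^R$ in that complement with
$$\Gamma(0)=q\mathbf 1_j,\qquad\Lambda^pG(\Gamma(1)_Z)\le\sigma/2,\qquad\Lambda^pG(\Gamma(1))\le D-1 .$$
Only finitely many such paths are needed, so the constants below are uniform.

At stage $k=0,\dots,K-1$ prescribe $\beta=a\Gamma((k+1)/K)$. Since $r(\beta)=0$, Lemma 1 gives $\alpha^{k+1}=\beta+O(\lambda)$. Every term on the right of (8) is therefore $O(\lambda)$, and $\|e\|\le C\lambda$ on the group.

*Acceptance.* Over the whole image, $\|e\|^2\le C\lambda^2n$, while $\|d\|^2\ge c\lambda^2(s-n)$ by (10). Thus (2) holds at all $K$ stages if $n\le c_2\varepsilon^2s$ and $c_2$ is small.

*The limit.* After these stages the network forces rejection forever. The groups that were not chosen are recovered by Proposition 3. Each chosen group follows its own descent sequence from $a\Gamma(1)+O(\lambda)$, so its limit vanishes on $Z$ by Proposition 2.

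The remaining columns are independent and $f\le\lambda D$, so the limit is $az+O(\sqrt\lambda)$. It therefore has the support of $z$, with entries bounded away from zero there. Stationarity gives $q_{Z^cZ^c}(\alpha^*-az)_{Z^c}=O(\lambda)$, and this matrix is invertible. ∎

**Proof of Corollary 1.** On each patch, all moves satisfy (5), (6) and $\|e\|\le\varepsilon\|d\|$. The proofs of Proposition 1 and of part 2 of Theorem 1 therefore apply to the patch alone. At most $C_2\varepsilon^2J<1$ of its groups fail to be recovered. ∎

For general masks we first show that the network can follow any path whose velocity is close to the projected descent direction.

**Lemma 3.** *Put $\bar\tau=\tau_1+\eta_2$, and choose $\chi>0$ with $\|M^{-1}\|\bar\tau\chi/\tau_1<\varepsilon(\tau_1-\bar\tau\chi)$. Let $\Gamma:[0,t_*]\to\{x:Bx=y\}$ be piecewise $C^1$, with $\Gamma(0)=\alpha^0$. Suppose that no entry of $\Gamma$ vanishes, that $\Pi\nabla G(\Gamma)$ never vanishes, and that*
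$$\|\Gamma'+\Pi\nabla G(\Gamma)\|\le\chi\|\Pi\nabla G(\Gamma)\| .$$
*Then, for small $\lambda$, a finite sequence of accepted proposals leads to $\alpha^K=\Gamma(t_*)+O(\lambda)$.*

*Proof.* Here constants may depend on $\Gamma$ and $N$. Put $K=\lfloor t_*/(\bar\tau\lambda)\rfloor$, $\Gamma_k=\Gamma(k\bar\tau\lambda)$, $g_k=\nabla G(\Gamma_k)$ and $\omega=(1/\tau_1+1-\theta_1)^{-1}\in(0,1)$. Define the candidate by
$$\Pi\beta=\Pi(\Gamma_{k+1}+\eta_2\lambda g_k),\qquad Qd=-\omega\big(r(\alpha^k)+\lambda Qg_k\big).$$
Let $H=1+\max\|\nabla G(\Gamma)\|$. Assume inductively that $\|\Pi(\alpha^k-\Gamma_k)\|\le\lambda$ and $\|r(\alpha^k)\|\le H\lambda$.

Then $\beta=\Gamma_k+O(\lambda)$, so Lemma 2 applies. The residual $r(\beta)=(1-\omega)r(\alpha^k)-\omega\lambda Qg_k$ has norm at most $H\lambda$. If the proposal is accepted, Lemma 1 gives
$$\alpha^{k+1}=\beta-\eta_2r(\beta)-\eta_2\lambda\nabla G(\alpha^{k+1})=\Gamma_k+O(\lambda).$$
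Applying $Q$ shows that $\|r(\alpha^{k+1})\|\le(1-\eta_2)H\lambda+\eta_2H\lambda$. Applying $\Pi$ shows that $\Pi(\alpha^{k+1}-\Gamma_{k+1})=O(\lambda^2)$, uniformly in $k$. This closes the induction.

It remains to check acceptance. The $O(\lambda^2)$ estimate at index $k$ and the hypothesis on $\Gamma'$ give
$$\Pi d=-\tau_1\lambda\Pi g_k+\bar\tau\lambda u_k+O(\lambda^2),\qquad\|u_k\|\le\chi\|\Pi g_k\|.$$
By (8), $Me=(\bar\tau/\tau_1)\lambda u_k+O(\lambda^2)$. Since $\|\Pi g_k\|$ is bounded away from zero, the choice of $\chi$ gives (2) for small $\lambda$. ∎

**Proof of Theorem 2.** We construct a path for Lemma 3 that takes the entries in $T$ almost to zero. We choose $\varphi\in(0,1/2)$, then $t_0$, then $c_*\le\varphi^2t_0^2$, each sufficiently small. The constants $c,C$ depend only on $p$ and $\Lambda$, while $C_\varphi$ may also depend on $\varphi$. Put $\nu=2-2p\in(0,1)$.

*Step 1: a large drift outside $T$.* By (H2) and Hölder's inequality, every index set $J$ satisfies
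$$\sum_{i\in J}|\alpha^0_i|^{-\nu}+\sum_{i\in J\setminus T}|\tilde\alpha_i|^{-\nu}\le C(|J|/N)^{1-\nu}N.\tag{11}$$
In particular, $\|\nabla G(\alpha^0)\|\le C\sqrt N$. Jensen's inequality gives $G(\alpha^0)\ge\Lambda^{-p}N$.

Let $w_0=-\Pi\nabla G(\alpha^0)$. Since $\alpha^0-\bar\alpha=-\Pi\bar\alpha$, applying (11) to $S$ yields
$$\|w_0\|\sqrt N\ge\langle\nabla G(\alpha^0),\alpha^0-\bar\alpha\rangle\ge\big(p\Lambda^{-p}-Cc_*^{(1-\nu)/2}\big)N .$$
Set $w=w_0-L(w_0)_T$. By (H1), $\|L\|^2\le\Lambda$. Then (H3) gives
$$\|w-w_0\|+\|L\alpha_T^0\|\le C\sqrt{c_*N},\qquad c\sqrt N\le\|w\|\le C\sqrt N.\tag{12}$$
Moreover $w\in\ker B$ and $w_T=0$, so $w$ is orthogonal to the range of $L$.

*Step 2: a direction in which all of $T$ shrinks together.* Let $u\in\mathbb C^T$ maximize $G$ subject to $\|Lu\|^2=\langle u,\Pi_{TT}^{-1}u\rangle=c_*N$. No entry of $u$ vanishes, since replacing a zero by $t$ and renormalizing would increase $G$ by $t^p-O(t)$.

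The Lagrange condition is $\nabla G(u)=a\,\Pi_{TT}^{-1}u$, where $a=pG(u)/(c_*N)$. Since $G(u)\le|T|^{1-p/2}\|u\|^p\le c_*N$, we have $0<a\le1$. Hence
$$\Pi E\nabla G(u)=aLu,\qquad\sum_{i\in T}|u_i|^{-\nu}=p^{-2}\|\nabla G(u)\|^2\le Cc_*N.\tag{13}$$

*Step 3: a random path.* Let $\zeta$ be uniform on the disc $|\zeta-1|\le\varphi$, and let $\psi$ be independent and uniform on $[-\varphi,\varphi]$. Let $\ell$ solve
$$\ell'=-a\ell^{p-1}-1/t_0,\qquad\ell(t_0)=1 .$$
This function is concave and reaches zero at some $t_1\le2t_0$. The second phase of the path is
$$\Gamma(t)=\tilde\alpha+\zeta\big(tw+\ell(t)Lu\big),\qquad t_0\le t<t_1 .$$
The first phase joins $\alpha^0$ to $b=\Gamma(t_0)$ by two segments through $\alpha^0+(\frac12+\mathrm i\psi)(b-\alpha^0)$. Each segment is traversed at constant speed in time $t_0/2$. The whole path fits the data, and $\Gamma_T=\zeta\ell u$ in the second phase.

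*Step 4: the entries stay away from zero.* Let $m_i$ be the infimum of $|\Gamma_i|$, taken over both phases if $i\notin T$ and over the first phase if $i\in T$. We claim that
$$\mathbb E\,m_i^{-\nu}\le C_\varphi\big(|\alpha_i^0|^{-\nu}+|\tilde\alpha_i|^{-\nu}\big)\qquad(i\notin T),\tag{14}$$
and that the same holds with $u_i$ in place of $\tilde\alpha_i$ for $i\in T$.

In the second phase, for $i\notin T$, write $\Gamma_i=\tilde\alpha_i(1+\zeta X(t))$ with $X$ deterministic. The real and imaginary parts of $X$ are each convex or concave. So $X$ consists of at most three arcs that are monotone in both coordinates. For $0<\epsilon\le1$, its part in $\{|X|\le4\}$ can therefore be covered by $C/\epsilon$ discs of radius $\epsilon$.

If $|1+\zeta X(t)|\le\epsilon$, then $|X(t)|\le4$ and $|X(t)+1/\zeta|\le2\epsilon$. The density of $-1/\zeta$ is at most $C_\varphi$. Hence
$$\Pr\Big(\inf_t|1+\zeta X(t)|<\epsilon\Big)\le C_\varphi\epsilon .$$
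As $\nu<1$, it follows that $\mathbb E\sup_{t\ge t_0}|\Gamma_i|^{-\nu}\le C_\varphi|\tilde\alpha_i|^{-\nu}$.

For the first phase, condition on $\zeta$. Unless the $i$th entry is constant, its first segment lies on a line at distance $|\alpha_i^0|\,|\sin(\arctan2\psi+\vartheta)|$ from zero, where $\vartheta$ does not depend on $\psi$. The second segment has the same form with $b_i$ in place of $\alpha_i^0$. Since $|\sin|^{-\nu}$ is locally integrable,
$$\mathbb E_\psi\sup_{t\le t_0}|\Gamma_i|^{-\nu}\le C_\varphi\big(|\alpha_i^0|^{-\nu}+|b_i|^{-\nu}\big).$$
For $i\notin T$ the second-phase bound controls $\mathbb E|b_i|^{-\nu}$. For $i\in T$ we have $|b_i|\ge|u_i|/2$. This proves the claim.

*Step 5: the gradient changes little.* For every outcome and every time,
$$|\Gamma_i-\alpha_i^0|\le\Delta_i:=4\big(t_0|w_i|+|(Lu)_i|+|(L\alpha_T^0)_i|\big),\qquad\sum_i\Delta_i^2\le Ct_0^2N .$$
Consider the deterministic set $J=T\cup\{i:\Delta_i>\varphi|\alpha_i^0|\}$. By (H2), at most $\Lambda\sqrt{t_0}N$ indices have $|\alpha_i^0|\le\sqrt{t_0}$. At most $Ct_0N/\varphi^2$ indices have $\Delta_i>\varphi\sqrt{t_0}$. Hence $|J|\le C_\varphi\sqrt{t_0}N$.

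By (11), (13) and Step 4,
$$\mathbb E\sum_{i\in J}m_i^{-\nu}\le C_\varphi\big(t_0^{(1-\nu)/2}+c_*\big)N\le\varphi^2N$$
for small $t_0$. Fix an outcome for which the sum is at most $\varphi^2N$. Outside $J$ we have $|\Gamma_i-\alpha_i^0|\le\varphi|\alpha_i^0|$, and therefore $|\nabla G(\Gamma)_i-\nabla G(\alpha^0)_i|\le C\varphi|\alpha_i^0|^{p-1}$.

It follows that no entry of $\Gamma$ vanishes before $t_1$, and that
$$\|(\nabla G(\Gamma)-\nabla G(\alpha^0))_{T^c}\|+\|\nabla G(\alpha^0)_T\|\le C\varphi\sqrt N.\tag{15}$$
In the first phase we also have $\|\nabla G(\Gamma)_T\|\le\varphi\sqrt N$.

*Step 6: the path satisfies Lemma 3.* Put $V=w$ in the first phase and $V=w-a\ell^{p-1}Lu$ in the second. By orthogonality, $\|V\|$ is at least the norm of each summand. In particular, $\|V\|\ge c\sqrt N$.

The velocity is $(1\pm2\mathrm i\psi)\big(\zeta w+(\zeta Lu-L\alpha_T^0)/t_0\big)$ in the first phase and $\zeta V-\zeta Lu/t_0$ in the second. By (12) and $\sqrt{c_*}\le\varphi t_0$, we get $\|\Gamma'-V\|\le C\varphi\|V\|$.

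In the second phase, (13) gives $\Pi E\nabla G(\Gamma_T)=|\zeta|^{p-2}\zeta\,a\ell^{p-1}Lu$. Together with (12) and Step 5, this shows that $\|\Pi\nabla G(\Gamma)+V\|\le C\varphi\|V\|$ in both phases. For $\varphi$ small in terms of $\chi$, the hypotheses of Lemma 3 hold on $[0,t_*]$ for every $t_*<t_1$.

Finally, take $\sigma$ from Proposition 2 with $D=G(\alpha^0)$ and a valid $\gamma$ for this instance. Choose $t_*$ with $G(\Gamma(t_*)_T)\le\sigma/2$. For small $\lambda$, Lemma 3 gives $\Psi_T(\alpha^K)\le\sigma$, and (7) gives $\Phi(\alpha^K)\le\lambda D$. Every continuation of the run is a descent sequence, so $\alpha_T^*=0$. ∎

**Proof of Corollary 2.** Take the variance of the entries to be $N/s$. Then $\|\bar\alpha\|^2/N\to1$ in probability, so exact normalization changes only constants.

*Condition (H1).* The matrix $\Pi_{SS}$ is a sum of independent positive semidefinite matrices of norm at most $s/N$, and its mean is $(1-\delta)I$. The matrix Chernoff bound [20] gives
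$$\Pr\big(\lambda_{\min}(\Pi_{SS})\le(1-\delta)/2\big)\le s\exp\big(-(1-\delta)N/(8s)\big)\to0 .$$
This yields (H1) for every $T\subset S$.

*Condition (H2).* For $i\notin S$, the row norm $Y_i=\|Q_{iS}\|$ is a convex $N^{-1/2}$-Lipschitz function of the sampling indicators, and $\mathbb EY_i^2=\delta(1-\delta)s/N$. Talagrand's inequality [21] gives $\Pr(|Y_i-\operatorname{med}Y_i|\ge t)\le4\exp(-Nt^2/4)$. Hence $Y_i\ge c\sqrt{s/N}$ except with probability $4\exp(-cs)$. For $i\in S$ we have $Y_i\ge Q_{ii}$, and $Q_{ii}$ is the fraction of frequencies kept. So, with probability tending to one, $Y_i\ge c\sqrt{s/N}$ for all $i$.

Condition on such a mask and on $T$. We have $\alpha_i^0=Q_{iS}\bar\alpha_S$, and for $i\notin T$,
$$\tilde\alpha_i=Q_{iS}\big(I+E\,\Pi_{TT}^{-1}Q_{TS}\big)\bar\alpha_S ,$$
where $E$ now extends from $T$ to $S$. The matrix in parentheses has inverse $I-EQ_{TS}$, whose norm is at most $2$. Thus each variable in (H2) is a circular complex Gaussian whose variance is bounded below by a positive constant. Its reciprocal modulus has bounded mean. By Markov's inequality, (H2) holds except with probability $0.003$ for a large $\Lambda=\Lambda(\delta)$.

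*Condition (H3).* The event $\sum_i|\alpha_i^0|^{-1}\le\Lambda N$ does not depend on $T$. On it, $\|\alpha^0\|^2+\|\Pi\nabla G(\alpha^0)\|^2\le CN$. The mean over $T$ of the left side of (H3) is therefore at most $CN|T|/s$. If $|T|/s$ is small enough, (H3) fails on this event with probability at most $0.003$.

Finally, $s\le c_*N$ for large $N$, so Theorem 2 applies. ∎

### Sampling masks

Consider an $n\times n$ image with $R\mid n$. Keep the phase-encoding lines whose index modulo $R$ lies in a set $\Omega$. If $\mathcal S$ is the cyclic shift by $n/R$ pixels in that direction, comparison of Fourier multipliers gives
$$F^*P^*PF=\sum_{l=0}^{R-1}a_l\mathcal S^l,\qquad a_l=\frac1R\sum_{\omega\in\Omega}\exp(2\pi\mathrm i\omega l/R).$$
The shift $\mathcal S$ permutes the pixel basis in orbits of length $R$. It does the same to any periodized orthonormal wavelet basis with $J$ levels, provided $2^J\mid n/R$. These orbits are the groups, and $q_{ij}=a_{i-j}$.

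For $R=8$ and $\Omega=\{0,1,3\}$, we have $|8a_l|^2=2-(-1)^l$ for $l\ne0$. Thus $\delta=3/8$ and $\mu=1/\sqrt3$. The last condition in (4) reads $3^{-p/2}(5/3)^{1-p}<1$. It holds for all $p\ge1/2$, including the value $p=0.8$ used in [1]. On a $256\times256$ image this covers wavelet bases with up to five levels.
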